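# Sharp convergence conditions for a stationary projection process for nonsymmetric linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real square matrix, not necessarily symmetric, and let $P_C^D$ be the projection on a closed convex set $C$ in the norm of a symmetric positive definite matrix $D$. Consider the process

$$y_k=P_C^D\big[x_k-D^{-1}(Ax_k-b+E(x_{k+1}-x_k))\big],\qquad x_{k+1}=\lambda y_k+(1-\lambda)x_k,$$

where $D$, $E$ and $0<\lambda\le1$ are constant and $M=\lambda^{-1}D+E$ is positive definite. Define

$$W=\Big\{1-\frac{v^*Av}{v^*Mv}:0\ne v\in\mathbb C^n\Big\},\qquad t_\lambda=\frac{1+\lambda}{1+\lambda+\lambda^2}.$$

Suppose that $E-\theta A$ is symmetric and $\max(\theta,1-\theta)>t_\lambda$. It is shown that the process converges for every solvable linear variational inequality with matrix $A$, on every closed convex set, if and only if $W\setminus\{1\}$ lies in the open unit disc. For the necessity, the matrices may be replaced by two diagonal copies. The threshold $t_\lambda$ is exact: below it, a process can converge on all affine subspaces and still cycle on a polytope. For arbitrary $E$, the process converges on every closed convex set when $W$ lies in the disc of radius $\lambda^2/(1+\lambda)$ about the origin. No larger radius works in all dimensions.

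**Key words:** Projection; Iterative process; Nonsymmetric linear variational inequality; Numerical range.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$.

**Problem LVIP$(A,b,C)$** Find $x^*\in C$ such that

$$\langle Ax^*-b,\;x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1.1}$$

For a real matrix $B$, write $B_s=(B+B^T)/2$ and $B_a=(B-B^T)/2$. We call $B$ positive definite, or semidefinite, when $B_s$ is. With $D,E,\lambda$ as in the abstract, put

$$M:=\lambda^{-1}D+E,\qquad S:=M_s-\tfrac12A_s,\qquad t_\lambda:=\frac{1+\lambda}{1+\lambda+\lambda^2}\in[\tfrac23,1).\tag{1.2}$$

[Zhu.1988] introduced the process, with variable parameters, as an extension of the method of [Man.1977] to arbitrary convex sets. He proved convergence when $A$ is symmetric and both $A$ and $S$ are positive definite. He asked whether the definiteness of $A$ can be weakened, and what happens when $A$ is not symmetric.

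For symmetric semidefinite complementarity problems the first question was settled in [Luo.1991]. For nonsymmetric $A$, the classical results are sufficient conditions which make one step contractive or nonexpansive. They include the absolute value condition of [Ahn.1981], the norm conditions of [Pang.1982] and [Daf.1983], and the co-coercivity condition of [Tse.1990]. A recent survey for the orthant is [Kum.2026].

In this paper the parameters are constant, and we obtain conditions which cannot be improved. In the necessity statements, the matrices may be replaced by several diagonal copies (definition 3.2).

1) One explicit inequality, containing a free parameter $t>t_\lambda$, gives convergence of the whole sequence for every solvable problem. The matrix $A$ may be both nonsymmetric and semidefinite (theorem 3.3).

2) Let $E-\theta A$ be symmetric. If $\max(\theta,1-\theta)>t_\lambda$, convergence on all convex sets is equivalent to convergence on planes, which is a condition on a numerical range. If $\max(\theta,1-\theta)<t_\lambda$, the equivalence is false. For $\lambda=1$ it fails throughout $\frac13<\theta<\frac23$, already on a triangle (theorem 5.1).

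3) Fix the skew parts $A_a\ne0$ and $E_a$. Zhu's remaining hypotheses, that $A$ and $S$ be positive definite, guarantee convergence if and only if $E_a=\theta A_a$ with $\theta\ge t_\lambda$ (corollary 5.2).

4) For arbitrary $E$, a convergence ratio of at most $\lambda^2/(1+\lambda)$ on planes forces convergence on all convex sets, and this constant is best possible (theorem 5.3).

The case $\theta=0$ gives the exact range of step sizes for the ordinary projection method. The case $E=\theta A$, $\lambda=1$ is the $\theta$-scheme for an evolution inequality with the constraint imposed at the new point. There the constraint moves the familiar threshold $\theta=\frac12$ to $\theta=\frac23$.

Several ideas are borrowed. The identity in section 2 is of the kind used for multistep methods in [Dah.1978] and [Nev.1981]. Combining the inequalities of different steps is the multiplier idea of [Zam.1968], which was applied to algorithms in [Les.2016]. For $\lambda=t=1$ and definite $A$, theorem 3.3 is an instance of the circle criterion of control theory. [Kha.2022] showed that the existence of a multiplier, an infinite dimensional feasibility problem, becomes an exact stability test when copies are allowed. Cycles built from roots of unity were used in [Gou.2023]. For the primal-dual method on product spaces, a sufficient range of parameters which includes some $\theta<1$ is given in [Ban.2023]. To our knowledge, the threshold $t_\lambda$ and the closed form criteria above are new.

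Section 2 contains the identity and section 3 the convergence theorem. Periodic orbits are constructed in section 4, and the exact conditions are deduced in section 5.

## 2 An identity for the splitting

We use two classical results.

**Lemma 2.1** [Ros.1971] Let $H(\xi)$ be a polynomial of degree at most two with Hermitian $n\times n$ coefficients, positive semidefinite for all real $\xi$. Then there are complex $n\times n$ matrices $P_0,Q_0$ with

$$H(\xi)=(P_0+i\xi Q_0)^*(P_0+i\xi Q_0)\qquad\forall\xi\in\mathbb R.$$

**Lemma 2.2** (Toeplitz–Hausdorff) If $H_1,H_2,G$ are Hermitian and $G$ is positive definite, then the set $\{(v^*H_1v,\,v^*H_2v):v\in\mathbb C^n,\ v^*Gv=1\}$ is convex.

Fix $t>\frac12$ and denote

$$\tau:=t-\tfrac12,\qquad \Delta:=M_a-tA_a=E_a-tA_a,\qquad H(\xi):=A_s+i\xi\Delta+\tau\xi^2S.\tag{2.1}$$

**Lemma 2.3** Suppose that $H(\xi)$ is positive semidefinite for all real $\xi$. Then there are real matrices $P,Q$ with $n$ columns such that

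$$P^TP=A_s,\qquad Q^TQ=\tau S,\qquad P^TQ-Q^TP=\Delta.\tag{2.2}$$

Put $R:=(Q-\tau P)/\sqrt{2\tau}$. For all $e,d\in\mathbb R^n$, with $\bar e:=e+d/2$,

$$\langle Ae+Md,\;e+td\rangle=\|R(e+d)\|^2-\|Re\|^2+\|P\bar e+Qd\|^2.\tag{2.3}$$

If $S$ and all $H(\xi)$ are positive definite, then $P,Q$ can be chosen so that, for some $\gamma>0$,

$$\|P\bar e+Qd\|^2\ge\gamma(\|\bar e\|^2+\|d\|^2).\tag{2.4}$$

**Proof** Take $P_0,Q_0$ from lemma 2.1. Form $P$ by placing $\operatorname{Re}P_0$ above $\operatorname{Im}P_0$, and form $Q$ in the same way. Comparing coefficients and taking real parts gives (2.2).

In the definite case, $H(\xi)-\gamma(1+\xi^2)I$ is positive semidefinite for a small $\gamma>0$. Factor this polynomial instead. Then append the two row blocks $\sqrt\gamma I,\,0$ to $P$ and the two row blocks $0,\,\sqrt\gamma I$ to $Q$. Now (2.2) and (2.4) both hold.

To prove (2.3), let $u=e+td=\bar e+\tau d$. Then

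$$Ae+Md=A_s\bar e+Sd+A_au+\Delta d.$$

Since $A_a$ and $\Delta$ are skew,

$$\langle Ae+Md,u\rangle=\|P\bar e\|^2+\|Qd\|^2+\langle(S+\tau A_s+\Delta)d,\bar e\rangle.$$

By (2.2), $S+\tau A_s+\Delta=2P^TQ+2R^TR$. Also $2\langle Rd,R\bar e\rangle=\|R(e+d)\|^2-\|Re\|^2$. This gives (2.3). ∎

Let $Z$ be the shift on sequences, $(Ze)_k=e_{k+1}$.

**Lemma 2.4** Let $\chi$ be a nonzero polynomial with no zero on the unit circle except possibly $1$. If $\{e_k\}$ is bounded and $(\chi(Z)e)_k\to0$, then $e_{k+1}-e_k\to0$.

**Proof** Suppose that $\{f_k\}$ is bounded and $f_{k+1}-\zeta f_k\to0$, where $|\zeta|\ne1$. Then $\limsup\|f_k\|=|\zeta|\limsup\|f_k\|$, so $f_k\to0$. Removing the factors of $\chi$ one at a time, we obtain $(Z-1)^je\to0$ for some $j\ge0$.

It remains to lower $j$ when $j\ge2$. If $\{f_k\}$ is bounded and $(Z-1)^2f\to0$, then $f_{k+l}-f_k-l(f_{k+1}-f_k)\to0$ for each fixed $l$. Hence

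$$\limsup\|f_{k+1}-f_k\|\le\frac2l\sup_k\|f_k\|$$

for every $l$, that is, $(Z-1)f\to0$. Repeated use of this fact proves the lemma. ∎

## 3 Convergence of the iterative process

Let $D$ be symmetric positive definite, $E\in\mathbb R^{n\times n}$ and $0<\lambda\le1$. We assume throughout that $M$ is positive definite.

**Algorithm 3.1** [Zhu.1988] Let $x_0\in C$ and

$$y_k=P_C^D\big[x_k-D^{-1}(Ax_k-b+E(x_{k+1}-x_k))\big],\qquad x_{k+1}=\lambda y_k+(1-\lambda)x_k.$$

Denote

$$d_k:=x_{k+1}-x_k=\lambda(y_k-x_k),\qquad r_k:=Ax_k-b+Md_k.$$

By the variational description of the projection, a step is equivalent to

$$y_k\in C,\qquad\langle r_k,\;y-y_k\rangle\ge0\quad\forall y\in C.\tag{3.1}$$

This is a linear variational inequality for $y_k$ with the positive definite matrix $\lambda M$, so it has exactly one solution [Kin.1980]. All $x_k$ belong to $C$. The process depends on $D$ and $E$ only through $M$, and every positive definite $M$ occurs: take $D=I$ and $E=M-\lambda^{-1}I$.

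**Definition 3.2** The process is *universally convergent* if the following holds for every $\ell\ge1$. Replace $A,D,E$ by block diagonal matrices with $\ell$ copies. Then $\{x_k\}$ converges to a solution for every closed convex $C\subset\mathbb R^{\ell n}$, every $b$ for which a solution exists, and every $x_0\in C$.

The original problem is the case $\ell=1$. For $v\in\mathbb C^n$ we abbreviate

$$a:=v^*Av,\qquad m:=v^*Mv,\qquad s:=v^*Sv.$$

**Theorem 3.3** Suppose that, for some number $t$,

1) $S$ is positive definite;

2) $t>t_\lambda$;

3) for each $v\in\mathbb C^n$, with $\delta:=\operatorname{Im}v^*(E-tA)v$, either $\delta=\operatorname{Re}a=0$ or

$$\delta^2<(4t-2)\,s\operatorname{Re}a.\tag{3.2}$$

Then the process is universally convergent. If $A$ is positive definite, then $t=t_\lambda$ is also allowed, and the convergence is linear with a ratio independent of $b$, $C$ and $x_0$.

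**Proof** We have $v^*H(\xi)v=\operatorname{Re}a-\xi\delta+\tau\xi^2s$. Given 1), hypothesis 3) therefore says that $H(\xi)$ is positive definite for all real $\xi\ne0$. This property passes to block diagonal copies, so it is enough to take $\ell=1$. If $A$ is positive definite, (3.2) holds on the whole unit sphere and survives a small increase of $t$. Thus we may always assume $t>t_\lambda$.

Take $P,Q,R$ from lemma 2.3. Below, $c$ denotes positive constants which do not depend on $b$, $C$ or the sequence. Let $x^*$ be any solution, and put

$$e_k:=x_k-x^*,\qquad w_k:=P(e_k+d_k/2)+Qd_k,\qquad h(x):=\langle Ax^*-b,\,x-x^*\rangle,$$

$$\mu:=1-t\lambda,\qquad u_k:=x_k+td_k=\mu x_k+t\lambda y_k,\qquad\beta_k:=\langle r_k,\,x_k-y_k\rangle.$$

By (1.1), $h\ge0$ on $C$. By (3.1), $\beta_k\ge0$.

*Step 1. Comparison with the solution.* Setting $y=x^*$ in (3.1) gives

$$\langle r_k,u_k-x^*\rangle=\langle r_k,y_k-x^*\rangle+\mu\beta_k\le\mu\beta_k.$$

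Since $r_k=(Ax^*-b)+Ae_k+Md_k$, identity (2.3) turns this into

$$\|Re_{k+1}\|^2+\|w_k\|^2+h(u_k)\le\|Re_k\|^2+\mu\beta_k.\tag{3.3}$$

*Step 2. Comparison of consecutive steps.* Suppose that $\mu>0$, so that the last term of (3.3) has to be controlled. Apply (2.3) with $e=d_k$ and $d=d_{k+1}-d_k$. We get

$$\|Rd_{k+1}\|^2-\|Rd_k\|^2\le\langle r_{k+1}-r_k,\;u_{k+1}-u_k\rangle,\tag{3.4}$$

where

$$u_{k+1}-u_k=t\lambda(y_{k+1}-y_k)+\lambda\mu(y_k-x_k).$$

From (3.1) with $y=y_{k+1}$,

$$-\langle r_k,u_{k+1}-u_k\rangle\le\lambda\mu\beta_k.$$

By (3.1) at step $k+1$, the numbers

$$X:=\langle r_{k+1},x_k-y_{k+1}\rangle,\qquad Y:=\langle r_{k+1},y_k-y_{k+1}\rangle$$

are nonnegative. They satisfy

$$\langle r_{k+1},u_{k+1}-u_k\rangle=-\lambda\,[\mu X+(t-\mu)Y],\qquad\beta_{k+1}=(1-\lambda)X+\lambda Y.$$

The inequality $t-\mu>\lambda\mu$ is exactly $t>t_\lambda$. Hence there is $\eta>0$ with $(1+\eta)(1-\lambda)\le1$ and $(1+\eta)\lambda\mu\le t-\mu$. For this $\eta$,

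$$\mu X+(t-\mu)Y\ge(1+\eta)\mu\beta_{k+1}.$$

Substituting in (3.4) gives

$$\|Rd_{k+1}\|^2+(1+\eta)\lambda\mu\beta_{k+1}\le\|Rd_k\|^2+\lambda\mu\beta_k.\tag{3.5}$$

*Step 3. A decreasing quantity.* If $\mu>0$, then $u_k\in C$ and so $h(u_k)\ge0$. In this case put

$$g_k:=\mu\beta_k,\qquad\Phi_k:=\|Re_k\|^2+\frac2{\eta\lambda}\Big(\|Rd_k\|^2+(1+\eta)\lambda g_k\Big).$$

If $\mu\le0$, use $h(u_k)=t\,h(x_{k+1})-(t-1)h(x_k)$ and put

$$g_k:=h(x_k),\qquad\Phi_k:=\|Re_k\|^2+t\,g_k.$$

In both cases $g_k\ge0$. From (3.3), together with (3.5) in the first case,

$$\Phi_{k+1}+\|w_k\|^2+g_k\le\Phi_k.\tag{3.6}$$

By the definition of $\Phi_k$,

$$\|Re_k\|^2\le\Phi_k\le c\,(\|e_k\|^2+\|d_k\|^2+g_k).\tag{3.7}$$

*Step 4. Boundedness.* For $k\ge j$, both $\|Re_k\|^2$ and $\|w_k\|^2$ are at most $\Phi_j$. Since $Q=\tau P+\sqrt{2\tau}R$,

$$w_k=tPe_{k+1}+(1-t)Pe_k+\sqrt{2\tau}\,R(e_{k+1}-e_k).$$

As $|1-t|<t$, it follows that $\|Pe_k\|\le\|Pe_j\|+c\,\Phi_j^{1/2}$ for all $k\ge j$. This bounds $Qe_k$, and $Q$ is injective by 1). Therefore

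$$\sup_{k\ge j}\|e_k\|^2\le c\,(\|e_j\|^2+\|d_j\|^2+g_j).\tag{3.8}$$

*Step 5. The steps tend to zero.* Let $L(z):=\frac{z+1}2P+(z-1)Q$, so that $w=L(Z)e$. By (3.6), $w_k\to0$.

For $|z|=1$, $z\ne\pm1$, we have $L(z)=\frac{z+1}2(P+i\xi Q)$ with a real $\xi\ne0$. This matrix is injective, because $(P+i\xi Q)^*(P+i\xi Q)=H(\xi)$. The matrix $L(-1)=-2Q$ is injective too. Hence the square matrix polynomial $B(z):=zL(1/z)^TL(z)$ is invertible on the unit circle, except possibly at $z=1$.

Now $B(Z)e\to0$. Multiplying by the adjugate gives $(\det B)(Z)e\to0$. By lemma 2.4, $d_k\to0$.

*Step 6. Convergence.* By (3.8), some subsequence $\{x_{k_i}\}$ tends to a point $\hat x\in C$. Then $y_{k_i}\to\hat x$ and $r_{k_i}\to A\hat x-b$, so (3.1) shows that $\hat x$ is a solution. Use (3.8) with $x^*=\hat x$ and $j=k_i$. Its right side tends to zero, so $x_k\to\hat x$.

Finally, let $A$ be positive definite. Then we may assume (2.4), and (3.6) gives

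$$\|e_k\|^2+\|d_k\|^2+g_k\le c\,(\Phi_k-\Phi_{k+1}).$$

With (3.7), this shows that $\Phi_k$ decreases geometrically and that $\|e_k\|^2\le c\,\Phi_k$. ∎

**Remark** 1) If $A$ is symmetric and $A$, $S$ are positive definite, then (3.2) holds for large $t$. This is Zhu's convergence result with constant parameters.

2) For $t=1$ and definite $A$, the hypotheses reduce to $|m-a|<\operatorname{Re}m$ for $v\ne0$. This follows from the norm condition $\|M_s^{-1/2}(M-A)M_s^{-1/2}\|<1$ of [Pang.1982].

3) In the setting of [Ahn.1981], $C$ is the orthant, $\lambda=1$, $D$ is diagonal, and $D-|E|-|M-A|$ is a nonsingular M-matrix. Such a matrix becomes positive definite after a positive scaling of its rows. The same scaling of $A,b,D,E$ changes neither the problem nor the process, and afterwards $|m-a|<\operatorname{Re}m$. So this case is covered as well.

## 4 Periodic orbits on polytopes

We now show that the restriction found in step 2 cannot be removed. In this section

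$$\tfrac12\le t<t_\lambda,\qquad p:=1-\lambda,\qquad q:=\frac{1-t}t,$$

so that $\lambda^2/(1+\lambda)<q\le1$.

**Lemma 4.1** There are an odd integer $T\ge3$ and a $T$-periodic real sequence $\Omega$, with $\Omega(-j)=-\Omega(j)$, such that

$$f(j):=q\,\Omega(j+1)+(1-pq)\,\Omega(j)-p\,\Omega(j-1)$$

satisfies $f(j)<f(0)$ whenever $T$ does not divide $j$. For $\lambda=1$ one can take $T=3$.

**Proof** Suppose first that $2q+p+pq>1$. This is always so when $\lambda=1$. Take $T=3$ and $\Omega(1)=1$. Then

$$f(0)=p+q,\qquad f(1)=1-pq-q<f(0),\qquad f(-1)=-(1-pq)-p<0.$$

In the remaining case, $p+q\le1$ and $q\le\frac12$. The expression

$$(p+q)\Big(1+q\,\frac{1+\lambda}\lambda\Big)$$

increases with $q$ and equals $1$ at $q=\lambda^2/(1+\lambda)$. It therefore exceeds $1$. Hence a positive number $g$ slightly smaller than $(p+q)/\lambda$ satisfies

$$\lambda g<p+q,\qquad1-q(p+q+g)<p+q.\tag{4.1}$$

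We first define an odd sequence without requiring periodicity:

$$\Omega(0)=0,\qquad\Omega(1)=1,\qquad\Omega(j+1)=-g-q\,\Omega(j)\quad(j\ge1).$$

By induction, $-(q+g)\le\Omega(j)\le1$ for $j\ge1$. Direct substitution gives

$$f(0)=p+q,\qquad f(1)=1-q(p+q+g),\qquad f(-1)=-1-pg.$$

For $j\ge2$ it gives $f(-j)=\lambda g$ and

$$f(j)=(1-q^2)\big[-g-(p+q)\Omega(j-1)\big]-q\lambda g\le q(p+q).$$

The last inequality uses $p+q\le1$. Together with (4.1), these formulas show that $\sup_{j\ne0}f(j)<f(0)$.

Now multiply $\Omega(j)$ by $(1-|j|/J)_+$, where $J$ is a large integer. Then $f(j)$ is replaced by $(1-|j|/J)_+f(j)+O(1/J)$, uniformly in $j$. Since $f(0)>0$, the strict inequalities persist for large $J$. The new $\Omega$ and $f$ vanish for $|j|>J$, so they can be continued periodically with period $T=2J+1$. ∎

We identify $\mathbb C^\nu$ with $\mathbb R^{2\nu}$, with the inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. Multiplication by $i$ is then a real skew matrix.

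**Lemma 4.2** There are nonreal $T$-th roots of unity $z_1,\dots,z_\nu$, positive numbers $c_1,\dots,c_\nu,\varepsilon_0$, and a polytope $C\subset\mathbb C^\nu$ with the following property. Let

$$x_k:=(\sqrt{c_l}\,z_l^k)_{l=1}^\nu,\qquad d_k:=x_{k+1}-x_k,\qquad u_k:=x_k+td_k.$$

If $b=0$, $M$ is positive definite, and

$$\|Ax_k+Md_k+iu_k\|<\varepsilon_0\qquad\forall k,\tag{4.2}$$

then algorithm 3.1 on $C$, started at $x_0$, generates the nonconstant periodic sequence $\{x_k\}$. For $\lambda=1$ one can take $\nu=1$, and $C$ is a triangle.

**Proof** Expand the sequence $\Omega$ of lemma 4.1 in a finite sine series. Omit the zero terms, and reverse the sign of each frequency whose coefficient is negative. This gives

$$\Omega(j)=\sum_{l=1}^\nu c_l\operatorname{Im}z_l^j,\qquad c_l>0.$$

Consequently $\langle ix_k,x_{k+j}\rangle=\Omega(j)$.

Put $y_k:=(x_{k+1}-px_k)/\lambda$, and let $C$ be the convex hull of $y_0,\dots,y_{T-1}$. By periodicity,

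$$x_k=\lambda y_{k-1}+\lambda py_{k-2}+\lambda p^2y_{k-3}+\dots\in C.$$

Since $u_k=t(x_{k+1}+qx_k)$, we have $\langle iu_k,y_{k+j}\rangle=(t/\lambda)f(j)$. Thus

$$\langle-iu_k,\;y_{k+j}-y_k\rangle=\frac t\lambda\,(f(0)-f(j))>0\qquad(0<j<T).$$

These finitely many strict inequalities remain true when $-iu_k$ is replaced by any sufficiently close vector $r_k$. So (4.2) implies (3.1), which determines each step uniquely. ∎

## 5 Necessary and sufficient conditions

Define

$$W:=\{\,1-a/m:0\ne v\in\mathbb C^n\,\}.$$

Two copies of a real matrix act on $\mathbb R^{2n}=\mathbb C^n$ as the matrix itself. Take $b=0$, $x_0=v$, and let $C$ be the real plane $\mathbb Cv$. Then (3.1) reads $v^*(Ax_k+Md_k)=0$, so that $x_k=(1-a/m)^kv$. Since $0$ is a solution, the following condition is **necessary** for universal convergence:

$$W\subset\{\zeta:|\zeta|<1\}\cup\{1\}.\tag{5.1}$$

To test it we use the identity

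$$|m|^2-|m-a|^2=2s\operatorname{Re}a+(2\operatorname{Im}m-\operatorname{Im}a)\operatorname{Im}a.\tag{5.2}$$

**Theorem 5.1** Let $\theta\in\mathbb R$ and $t:=\max(\theta,1-\theta)$. Consider the processes for which $E-\theta A$ is symmetric.

1) Let $t>t_\lambda$, or let $t=t_\lambda$ and $A$ be positive definite. Then the process is universally convergent if and only if (5.1) holds.

2) Let $t<t_\lambda$. Then in some dimension there is such a process with $A$ and $S$ positive definite and $W$ inside the open unit disc, which converges on every affine subspace but has a nonconstant periodic orbit on a polytope. For $\lambda=1$, that is for $\frac13<\theta<\frac23$, the polytope can be a triangle in $\mathbb R^2$.

3) Let $\lambda=1$ and $\frac13<\theta<\frac23$, and let $A$, $S$ be positive definite. Then the process is universally convergent if

$$(2-3\theta)^2(\operatorname{Im}a)^2<6\,s\operatorname{Re}a\qquad\forall v\ne0.$$

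This statement is false with $\le$ in place of $<$.

**Proof** Here $\operatorname{Im}m=\theta\operatorname{Im}a$, so the right side of (5.2) equals

$$2s\operatorname{Re}a+(2\theta-1)(\operatorname{Im}a)^2.\tag{5.3}$$

1) Only the sufficiency remains. Applying (5.1) to real $v$ shows that $A$ is positive semidefinite and $S$ is positive definite.

If $t=\theta$, then $\delta=0$, and hypothesis 3) of theorem 3.3 holds.

If $t=1-\theta$, then $\delta=-(2t-1)\operatorname{Im}a$. By (5.1) and (5.3), either $a=0$ or $(2t-1)(\operatorname{Im}a)^2<2s\operatorname{Re}a$. Multiplying the last inequality by $2t-1$ gives (3.2). In both cases theorem 3.3 applies.

2) We use lemma 4.2. If $\theta=t$, take

$$A=(\varepsilon-i)I,\qquad M=\theta A+\varepsilon I.$$

Then $Ax_k+Md_k=Au_k+\varepsilon d_k$, so (4.2) holds for small $\varepsilon>0$. The matrices $A$ and $S$ are positive definite, and (5.3) is positive for $v\ne0$.

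Now let $\theta=1-t<\frac12$, so that $\tau=\frac12-\theta>0$. Put $\bar x_k=x_k+d_k/2$. In the $l$-th coordinate we have $d_k=i\xi_l\bar x_k$, where $i\xi_l=2(z_l-1)/(z_l+1)$ and $\xi_l$ is real. For $\sigma>0$, let $A$ and $M$ act on this coordinate as multiplication by

$$A_l=\frac{\tau(\kappa_l^2+1)}\sigma-i\kappa_l,\qquad M_l=\frac{A_l}2+\sigma+i\tau\kappa_l,\qquad\text{where }\kappa_l:=1+\sigma\xi_l.$$

Then $A$ is positive definite, $S=\sigma I$ and $M_a=\theta A_a$. A computation gives

$$A_l+(\sigma+i\tau\kappa_l)\,i\xi_l=-i(1+i\tau\xi_l)+2\tau/\sigma.$$

This says that $Ax_k+Md_k=-iu_k+(2\tau/\sigma)\bar x_k$. Hence (4.2) holds for large $\sigma$.

Regarded as real matrices, these satisfy $\sigma A_s=\tau(A_a^TA_a+I)$. For every complex unit vector $v$ we therefore have

$$\tau(\operatorname{Im}a)^2\le\tau\|A_av\|^2<s\operatorname{Re}a,$$

so (5.3) is positive again.

In both examples $W$ lies in the open unit disc. If $C$ is an affine subspace with direction space $V$, the error is multiplied at each step by $I-M_V^{-1}A_V$, where the subscript denotes compression to $V$. The eigenvalues of this matrix belong to $W$, so the process converges on $C$.

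3) The first assertion is theorem 3.3 with its parameter equal to $\frac23$. For the second, work in $\mathbb R^2=\mathbb C$ with

$$A=2-i\kappa,\qquad M=2-i\theta\kappa,\qquad\kappa=\frac{2\sqrt3}{2-3\theta},\qquad b=0.$$

Here $S=I$, and $(2-3\theta)^2(\operatorname{Im}a)^2\le12\|v\|^4=6s\operatorname{Re}a$. Let $z=e^{2\pi i/3}$, and let $C$ be the triangle with vertices $1,z,z^2$. Then

$$A+M(z-1)=\frac{6\theta-2}{2-3\theta}>0,$$

and $z$ minimizes the real part on $C$. By (3.1), one step leads from $1$ to $z$. By rotation, $x_k=z^k$ is an orbit. ∎

The next result shows that the symmetry of $E-\theta A$ is forced by Zhu's question.

**Corollary 5.2** Fix $\lambda$ and skew matrices $K\ne0$ and $K'$. The following statements are equivalent.

1) Every process with $A_a=K$, $E_a=K'$, and with $A$ and $S$ positive definite, is universally convergent.

2) $K'=\theta K$ for some $\theta\ge t_\lambda$.

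**Proof** If 2) holds, apply theorem 3.3 with $t=\theta$. Suppose that 2) fails, and take $A_s=S=\varepsilon I$ with $\varepsilon>0$ small.

Assume first that $K'$ is not a multiple of $K$. The pairs $(\operatorname{Im}m,\operatorname{Im}a)$ with $\|v\|=1$ form a convex set by lemma 2.2. This set is symmetric about the origin, as one sees by conjugating $v$, and it is not contained in a line. Hence there is $v$ with $\operatorname{Im}m=0\ne\operatorname{Im}a$. For small $\varepsilon$, (5.2) is negative, so (5.1) fails.

If $K'=\theta K$ with $\theta<\frac12$, the same conclusion follows from (5.3), for any $v$ with $\operatorname{Im}a\ne0$.

Finally let $K'=\theta K$ with $\frac12\le\theta<t_\lambda$. Use lemma 4.2 with $t=\theta$. Choose a unit vector $v$ with $v^*Kv=-i\kappa$, $\kappa>0$. Take $2\nu$ copies, and place the polytope in the subspace $(\mathbb Cv)^\nu\cong\mathbb C^\nu$. Only the compressions of $A$ and $M$ to this subspace enter (3.1), and both may be divided by $\kappa$. They then tend to $-iI$ and $-i\theta I$ as $\varepsilon\to0$. So (4.2) holds for small $\varepsilon$, and there is a periodic orbit. ∎

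We now assume no relation between $E$ and $A$. The number $\rho:=\max\{|\zeta|:\zeta\in W\}$ is the worst convergence ratio on the planes $\mathbb Cv$.

**Theorem 5.3** If $\rho\le\lambda^2/(1+\lambda)$, the process is universally convergent. For each number $\rho_0$ with $\lambda^2/(1+\lambda)<\rho_0<1$, there is a process, in some dimension, which has $\rho=\rho_0$ and a nonconstant periodic orbit on a polytope.

**Proof** Let $\rho\le\lambda^2/(1+\lambda)$, so that $\rho\le\frac12$. For real $x$ we have $|x^T(M-A)x|\le\rho\,x^TMx$. Hence $A$ and $S$ are positive definite, and $|\operatorname{Re}(m-a)|\le\rho\operatorname{Re}m$ for all complex $v$.

Normalize $v$ by $\operatorname{Re}m=1$. By lemma 2.2, the pairs $(\operatorname{Im}m,\operatorname{Im}(m-a))$ form a convex set, which is symmetric about the origin. Since $|m-a|\le\rho|m|$, this set does not meet the open convex set

$$\{(\xi,\eta):\eta>\rho\sqrt{1+\xi^2}\}.$$

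A line separating the two sets has the form $\eta=\kappa\xi+\kappa_0$, with $|\kappa|\le\rho$ and $\kappa_0\le\rho$. By the symmetry,

$$|\operatorname{Im}(m-a)-\kappa\operatorname{Im}m|\le\rho.$$

Take $t=1/(1-\kappa)$. Then $t\ge1/(1+\rho)\ge t_\lambda$, and

$$|\delta|=t\,|\operatorname{Im}(m-a)-\kappa\operatorname{Im}m|\le t\rho.$$

On the other hand,

$$(4t-2)\,s\operatorname{Re}a=t^2(1-\kappa^2)\big(1-(\operatorname{Re}(m-a))^2\big)\ge t^2(1-\rho^2)^2>t^2\rho^2.$$

So theorem 3.3 applies.

For the second assertion, take $t=1/(1+\rho_0)$, which lies in $(\frac12,t_\lambda)$. In lemma 4.2 put $A=(\varepsilon-i)I$ and $M=tA$. Then $W=\{-\rho_0\}$, and (4.2) holds for small $\varepsilon>0$. ∎

We finish with the two simplest choices of $E$.

**Corollary 5.4** Let $\alpha>0$.

1) The process with $y_k=P_C[x_k-\alpha^{-1}(Ax_k-b)]$ is universally convergent if and only if

$$\lambda|a|^2<2\alpha\operatorname{Re}a\qquad\text{for all unit }v\text{ with }a\ne0.$$

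Such an $\alpha$ exists if and only if $A$ is positive semidefinite and $x^TAy=0$ for all $x,y\in\ker A_s$.

2) Let $\lambda=1$, $D=\alpha I$ and $E=\theta A$, so that $x_{k+1}\in C$ solves

$$\langle\alpha(x_{k+1}-x_k)+A(\theta x_{k+1}+(1-\theta)x_k)-b,\;y-x_{k+1}\rangle\ge0\qquad\forall y\in C.$$

If $\theta>\frac23$, this scheme is universally convergent for every $\alpha$ and every positive semidefinite $A$. If $\frac12\le\theta<\frac23$, it cycles on a triangle for some $\alpha$ and some positive definite $A\in\mathbb R^{2\times2}$.

**Proof** 1) Use theorem 5.1 with $\theta=0$ and $M=(\alpha/\lambda)I$. Condition (5.1) becomes the stated inequality. This inequality forces $\operatorname{Re}a\ge0$, and $a=0$ whenever $\operatorname{Re}a=0$. Taking $v=x+iy$ gives the condition on $\ker A_s$.

Conversely, assume that condition, and let $v_1$ be the component of a unit vector $v$ orthogonal to $\ker A_s$. Then $|a|\le2\|A\|\,\|v_1\|$, while $\|v_1\|^2\le c\operatorname{Re}a$. So every large $\alpha$ works.

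2) For $\theta>\frac23$ we have $S=\alpha I+(\theta-\frac12)A_s$, and theorem 3.3 applies with $t=\theta$. For $\frac12\le\theta<\frac23$, use the first example in the proof of theorem 5.1, with $\alpha=\varepsilon$. ∎

The condition in 1) is strictly weaker than co-coercivity, which requires $Ax=0$ on $\ker A_s$. For example, it holds for

$$A=\begin{pmatrix}0&B\\-B^T&G\end{pmatrix}$$

with $G$ positive definite and $B\ne0$, although $\|I-\alpha^{-1}A\|>1$ for every $\alpha>0$.

**Remark** The following questions are not settled here.

1) Find exact conditions for nonsymmetric $A$ when $D_k$, $E_k$ and $\lambda_k$ all vary, as they may in [Zhu.1988].

2) Find a closed form necessary and sufficient condition for an individual process outside the range of theorem 5.1, part 1).

3) For $\lambda<1$, our examples near the threshold have large dimension. Determine the threshold in each fixed dimension.
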